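# ON THE COMPUTATIONAL AND STATISTICAL POWER OF GROUPS IN POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group Relative Policy Optimization (GRPO) draws $G$ rollouts for each prompt and compares them. Existing theory treats the group as a substitute for a critic, so that $G$ mainly affects variance. We show that $G$ determines what can be learned in polynomial time. We study linear policies that can rank the responses to every prompt correctly. With unlimited computation, one rollout per prompt suffices to learn an optimal policy. For two responses and noisy rewards, we prove that the least suboptimality attainable in polynomial time is exactly

$$c_G=\max_{0\le z\le 1}\frac{2z}{1+T_G(1+2z)}\approx\frac{0.44}{G^2},$$

where $T_G$ is the Chebyshev polynomial. A group-relative gradient method attains this value. Under a subexponential Learning with Errors (LWE) assumption, no efficient algorithm does better, whatever critic it trains. For a deterministic verifier, the threshold drops from $1/2$ at $G=1$ to zero at $G=2$. The minimax rate in the number $N$ of rollouts also improves from $N^{-1/2}$ to $N^{-1}$, and clipped GRPO achieves both gains. We further give tight orders for growing group sizes and for long horizons.

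## 1 INTRODUCTION

Reinforcement learning for large language models has largely moved from Proximal Policy Optimization (PPO) (Schulman et al., 2017) to GRPO (Shao et al., 2024). PPO compares a rollout with the prediction of a learned critic. GRPO compares it with other rollouts on the same prompt. The usual reason given for this change is that it saves memory.

Anonymous (n.d.) study the generalization and computation of GRPO, and ask whether it is minimax optimal and how its group size should be chosen. Their lower bound does not involve $G$. In their upper bounds, $G$ enters through sample counts and variance factors such as $1-1/G$. This leaves a basic question open. **Can a learner with $G$ rollouts per prompt do anything that a learner with more prompts and smaller groups cannot?**

We answer this question exactly for linear policies. Every group size has an error floor that no polynomial-time learner can cross. More prompts do not lower the floor, and larger groups do.

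| Rewards | Group size | Minimax rate | Polynomial-time floor (two responses, under LWE) |
|---|---|---|---|
| Deterministic | $G=1$ | $N^{-1/2}$ | $1/2$ |
| Deterministic | $G\ge2$ | $N^{-1}$ | $0$, attained by GRPO |
| Noisy | any fixed $G$ | $N^{-1/2}$ | $c_G=\frac12,\ \frac18,\ 0.0515\ldots,\ \ldots$ |

**Notation.** We write $N$ for the number of rollouts, $M$ for the number of groups, $k$ for the number of responses and $d$ for the feature dimension. The letter $\gamma$ denotes a margin, and $\varepsilon$ is the clipping threshold. We put $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The polynomial $T_G$ satisfies $T_G(\cos u)=\cos Gu$.

**Our contributions.**

- **An exact computational threshold.** We determine the floor for every group size (Theorem 4). A new Chebyshev advantage attains it (Theorem 3).
- **A separation of GRPO from all single-rollout methods.** With a deterministic verifier, GRPO with $G=2$ learns in polynomial time (Theorem 2). In the worst case, no efficient learner with $G=1$ improves on the guarantee of a coin flip.
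- **Minimax rates.** Groups change the statistical rate for deterministic rewards and leave it unchanged for noisy rewards (Theorem 1). This result is unconditional.
- **Large groups and long horizons.** If the running time must also be polynomial in $G$, the floor has order $G^{-1/2}\log^{-3/2}G$ (Theorem 5). Over $H$ decisions and for fixed $G$, it has order $\min\{1,H/G^2\}$ (Theorem 6).

**Road-map.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats generalization and Section 5 treats computation. The Appendix contains all proofs.

## 2 Related Works

### 2.1 Theoretical Analysis of GRPO

Zhou et al. (2026) show that the GRPO gradient is a U-statistic that asymptotically matches an oracle critic, and they derive a scaling law for $G$. Wei et al. (2026) relate the use of a critic to horizon and gradient noise. Davis & Recht (2025) identify the transformed objectives that group-based advantages optimize. These works analyze particular estimators, whereas our lower bounds cover all learners with a given group size. Mousavi-Hosseini & Erdogdu (2026) bound the reward queries needed for post-training under a margin condition. To our knowledge, no earlier result shows that group size limits the accuracy attainable in polynomial time.

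### 2.2 Learning Halfspaces with Noise

With two responses and $G=1$, our problem is essentially that of learning halfspaces with Massart noise. If labels are flipped with probability at most $\beta$, error close to $\beta$ is efficiently attainable (Diakonikolas et al., 2019; Chen et al., 2020). Our update takes its inverse-margin weight from Chandrasekaran et al. (2024) and Diakonikolas & Zarifis (2024).

Nasser & Tiegel (2022) show that error $\beta$ is optimal for statistical query algorithms. Diakonikolas et al. (2022) prove LWE hardness up to a constant factor. Our Lemma 4 combines the random rescaling and rejection sampling of the latter paper with the slightly shifted slabs of the former. The combination loses no constant factor, as an exact threshold requires.

### 2.3 Repeated Observations and Polynomial Methods

Removing an individual effect by comparing two observations is classical in panel data (Manski, 1987). Polynomial approximation and moment matching are dual tools in functional estimation (Cai & Low, 2011; Tian et al., 2017; Wu & Yang, 2019). We use that duality, together with the sample splitting common in that literature, to locate a computational threshold. Huang et al. (2024) interpret the PPO clip as a hinge loss, which is the mechanism behind Theorem 2. Greedy baselines appear in ReMax (Li et al., 2024).

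## 3 Preliminaries

### 3.1 Prompts, Rewards and Policy Performance

Prompts $x$ are drawn independently from an unknown distribution. Each of the $k\ge2$ responses $y$ has an observed feature vector $\phi(x,y)\in\mathbb R^d$, and $\|\phi(x,y)-\phi(x,y')\|\le1$ for all pairs. A rollout of $y$ on $x$ returns an independent reward $R\in[0,1]$ with mean $p(x,y)$. Rewards are *deterministic* if $R=p(x,y)$. We call the general case *noisy*. For a policy $\pi$, define

$$J(\pi)=\mathbb E\,p(x,\pi(x)),\qquad \operatorname{Gap}(\pi)=\mathbb E\max_y p(x,y)-J(\pi).$$

Let $\pi_\theta(y\mid x)\propto e^{\langle\theta,\phi(x,y)\rangle}$, and let $\bar\pi_\theta$ be its greedy version.

**Assumption 1 (Order consistency).** There are a unit vector $\theta^\star$ and a known $\gamma\in(0,1/2]$ such that, almost surely,

$$p(x,y')>p(x,y)\quad\Longrightarrow\quad\langle\theta^\star,\phi(x,y')-\phi(x,y)\rangle\ge\gamma .$$

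This assumption is in force throughout, and it gives $\operatorname{Gap}(\bar\pi_{\theta^\star})=0$. It restricts only comparisons within a prompt. The difficulty of a prompt is arbitrary, and prompts with equal features may have different rewards.

Our lower bounds do not depend on hiding part of the prompt. One can give each prompt a long visible random tag and fix its hidden variables by a random table indexed by tags. Until a tag repeats, this leaves the learner's view unchanged.

### 3.2 Learners with Group Size $G$

A *learner with group size $G$* makes at most $G$ rollouts on each prompt during the whole of training. It may choose rollouts adaptively, return to earlier prompts, train any critic and output any policy.

A learner is *efficient* if training and evaluating its policy take time polynomial in $d$ and $1/\gamma$. Arithmetic on real numbers has unit cost. We define $\operatorname{Floor}(G)$ as the infimum of all $c$ for which some efficient learner has expected gap at most $c$ on every two-response instance. The quantity $\operatorname{Floor}_{\rm det}(G)$ is defined in the same way for deterministic rewards. Guessing uniformly shows that both are at most $1/2$.

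### 3.3 The GRPO Objective

GRPO draws $y_1,\dots,y_G$ independently from $\pi_{\theta_{\rm old}}(\cdot\mid x)$. It sets $A_i=R_i-\frac1G\sum_jR_j$ and $r_i(\theta)=\pi_\theta(y_i\mid x)/\pi_{\theta_{\rm old}}(y_i\mid x)$. The surrogate of one group is

$$\widehat J(\theta)=\frac1G\sum_{i=1}^G\min\big(r_i(\theta)A_i,\ \operatorname{clip}(r_i(\theta),1-\varepsilon,1+\varepsilon)A_i\big).\tag{1}$$

This is the objective of Anonymous (n.d.) for one decision and zero KL weight.

## 4 Generalization with Groups

### 4.1 Minimax Rates

**Theorem 1 (One rollout against two).** Consider the minimax expected gap with $N\ge2$ rollouts and unlimited computation, over instances of any dimension. Put $Q=\min\{1,k/(\gamma^2N)\}$. There are universal constants $c,C>0$ such that:

1. For noisy rewards and any $G$, it lies between $c\sqrt Q$ and $C\sqrt{Q\ln(kN)}$.
2. For deterministic rewards and $G=1$, the same bounds hold.
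3. For deterministic rewards and any $G\ge2$, it lies between $cQ$ and $CQ$.

The proof is in Appendix A. A single success does not reveal whether the response was good or the prompt was easy. With a deterministic verifier, a second rollout removes this ambiguity.

### 4.2 GRPO Attains the Fast Rate

**Theorem 2 (Fast rate for GRPO).** Let $k=2$, let $G\ge2$, and let rewards be deterministic. Set $\theta_{\rm old}=\theta_1=0$ and $0<\varepsilon\le\gamma/5$. Collect $M$ groups and make one pass of stochastic gradient ascent on (1), with one group per step and step size $\varepsilon$. The iterates satisfy

$$\frac1M\sum_{t=1}^M\mathbb E\operatorname{Gap}(\bar\pi_{\theta_t})\le\frac{54}{\gamma^2M}.$$

The proof is in Appendix B. The group baseline removes every prompt on which the responses tie. Clipping removes every prompt that is already ranked correctly by a sufficient margin. The remaining steps form a perceptron.

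## 5 Computation with Groups

By Theorem 1, groups give no worst-case statistical benefit when rewards are noisy. We now show that they give a computational one.

### 5.1 The Chebyshev Advantage

Define

$$F_G(z)=\frac{1+T_G(1+2z)}2=1+\sum_{j=1}^Gf_jz^j,\qquad c_G=\max_{0\le z\le1}\frac z{F_G(z)}.$$

**Lemma 1.**

1. All $f_j$ are nonnegative, and $F_G(1)\le6^G$. On $[-1,0]$ we have $0\le F_G\le1$. For odd $G$, we have $F_G\le1$ on $(-\infty,0]$.
2. $F_G(\sinh^2u)=\cosh^2(Gu)$.
3. If $G\ge2$, then $z\le F_G(z)/(2G^2)$ for all $z\ge0$.
4. For every $G$, we have $0.439\le G^2c_G\le1/2$. As $G\to\infty$, $G^2c_G\to\max_w(w/\cosh w)^2=0.4392\ldots$

Our method starts from $\theta_1=0$. In round $t$ it draws a prompt $x$, takes the greedy response $y=\bar\pi_{\theta_t}(x)$, and picks a challenger $y'$. Each of the $G$ rollouts goes to $y$ or $y'$ according to a fair coin. Set $Z_i=2R_i-1$ if rollout $i$ uses $y'$, and $Z_i=1-2R_i$ otherwise. Given $(x,y,y')$, the $Z_i$ are independent with mean

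$$z=p(x,y')-p(x,y).$$

With $\psi=\phi(x,y')-\phi(x,y)$, the update is

$$\theta_{t+1}=\theta_t+\eta\,\frac{\widehat W}{\gamma+|\langle\theta_t,\psi\rangle|}\,\psi,\tag{2}$$

$$\widehat W=\sum_{j=1}^Gf_j\,Z_1\cdots Z_j.\tag{3}$$

Since $\psi=\nabla\log\pi_\theta(y'\mid x)-\nabla\log\pi_\theta(y\mid x)$, this is a policy gradient step in which the two responses receive opposite advantages. The output $\widehat\pi$ is $\bar\pi_{\theta_t}$ for a uniformly random $t\le M$.

**Theorem 3 (Upper bound).** Take $\eta=\gamma/(6^G\sqrt M)$.

1. If $k=2$ and $y'$ is the other response, then
$$\mathbb E\operatorname{Gap}(\widehat\pi)\le c_G\Big(1+\frac{6^G}{\gamma\sqrt M}\Big).$$
2. Let $k$ be arbitrary, let $y'\sim\pi_{\rm ref}(\cdot\mid x)$, and let $M\ge36^G/\gamma^2$. Then every policy $\pi^\dagger$ with $\pi^\dagger\le C\pi_{\rm ref}$ pointwise satisfies
$$J(\pi^\dagger)-\mathbb EJ(\widehat\pi)\le\frac{\ln^2(12C)}{3G^2}.$$

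The proof is in Appendix C. Estimating the advantage on an individual prompt gives error of order $G^{-1/2}$. The method reaches order $G^{-2}$ because it needs only an unbiased estimate of a suitable polynomial of that advantage.

### 5.2 The Exact Threshold

**Assumption 2 (Subexponential LWE).** Let $q=n^5$ and let $s$ be uniform in $\{0,1\}^n$. A sample is a pair $(a,b)$ with $a$ uniform in $(q^{-1}\mathbb Z/\mathbb Z)^n$. In the *planted* case, $b=\langle a,s\rangle+e \bmod 1$, where $e$ is centred Gaussian with standard deviation $n^{-3}$. In the *null* case, $b$ is uniform and independent of $a$. No algorithm running in time $2^{O(\sqrt n\log n)}$ distinguishes the two cases with constant advantage for all large $n$.

This is the problem of Regev (2009) with a binary secret. Brakerski et al. (2013) relate it to LWE with a uniform secret. The best known attacks take time $2^{n^{1-o(1)}}$ (Kirchner & Fouque, 2015).

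**Theorem 4 (The floor of group size $G$).** Under Assumption 2,

$$\operatorname{Floor}(G)=c_G\qquad\text{for every }G\ge1.$$

Moreover, $\operatorname{Floor}_{\rm det}(1)=1/2$, and $\operatorname{Floor}_{\rm det}(G)=0$ for $G\ge2$. The lower bounds hold with binary rewards.

The proof is in Appendices D and E. For the idea, take $G=2$ and let $D$ be the mean reward of a default response minus that of its alternative. Compare two laws for $D$:

$$\tfrac14\,\delta_{-1/2}+\tfrac34\,\delta_{1/2}\qquad\text{and}\qquad\tfrac34\,\delta_0+\tfrac14\,\delta_1 .$$

Their first two moments agree, so two rollouts cannot distinguish them. The default response loses $1/8$ under the first law and is optimal under the second. We build an instance in which a linear policy identifies almost all of the loss in the first law, but finding that policy is as hard as LWE. On the remaining prompts we substitute the second law, which preserves Assumption 1.

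Together, Theorems 2 and 4 separate GRPO from PPO with one rollout per prompt, for every efficiently trainable critic.

### 5.3 Large Groups

Theorem 3 has a cost exponential in $G$, and a superpolynomial cost is necessary. Call a learner *uniformly efficient* if it takes $G$ as input and runs in time polynomial in $d$, $1/\gamma$ and $G$.

**Theorem 5 (Growing group size).** Let $k=2$. Some uniformly efficient learner has expected gap $O(G^{-1/2}\ln^{-3/2}G)$ on every instance. Under Assumption 2, every uniformly efficient learner has worst-case expected gap at least $c\,G^{-1/2}\ln^{-3/2}G$ for infinitely many $G$, where $c>0$ depends on the learner.

The proof is in Appendix F. Thus a fixed accuracy $\delta$ needs groups of order $\delta^{-1/2}$. If the running time must also be polynomial in $1/\delta$, the required order is $\delta^{-2}/\ln^3(1/\delta)$.

### 5.4 Long Horizons

Now let each prompt define an episodic MDP with at most $H$ binary decisions and a terminal reward in $[0,1]$. Successive episodes regenerate within $H$ steps, so $H$ plays the role that the mixing time plays in Anonymous (n.d.). We impose two conditions.

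- Assumption 1 holds at each state with $p$ replaced by $Q^\pi$, for every policy $\pi$ and a single $\theta^\star$.
- As in Kakade & Langford (2002), rollouts may start at states sampled from a restart distribution $\mu_x$. An optimal policy visits each nonterminal state $s$ at most $H\mu_x(s)$ times in expectation.

The budget is still $G$ rollouts per prompt, and they may share a starting state. Define $\operatorname{Floor}(G,H)$ for this class as before.

**Theorem 6 (Horizon).** Under Assumption 2, for all $G$ and $H$,

$$\frac18\min\Big\{1,\frac H{G^2}\Big\}\le\operatorname{Floor}(G,H)\le\min\Big\{1,\frac H{2G^2}\Big\}.$$

The proof is in Appendix G. The group size needed for a small accuracy $\delta$ therefore has order $\sqrt{H/\delta}$.

## 6 Conclusion

Group size is a computational resource that extra prompts and learned critics cannot replace. We found the exact accuracy that each group size allows in polynomial time, and an advantage rule that attains it.

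The computational lower bounds are worst-case statements and are conditional on LWE. The upper bounds assume linear scores and order consistency, and the exact constant concerns two responses. Theorem 2 uses one outer iteration, a small clipping threshold and greedy decoding. We do not claim that unmodified GRPO attains $c_G$ with noisy rewards. Its floor, and the exact floor for $k>2$, remain open.

## References

Anonymous. On computation and generalization of group relative policy optimization. Manuscript under review, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

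G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*, 2024.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.

D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? Preprint, 2025.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*, 2024.

N.-C. Huang, P.-C. Hsieh, K.-H. Ho, and I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*, 2024.

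S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

P. Kirchner and P.-A. Fouque. An improved BKW algorithm for LWE with applications to cryptography and lattices. *CRYPTO*, 2015.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.

Z. Li et al. ReMax: A simple, effective, and efficient reinforcement learning method for aligning large language models. *ICML*, 2024.

C. Manski. Semiparametric analysis of random effects linear models from binary panel data. *Econometrica*, 1987.

A. Mousavi-Hosseini and M. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

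O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

J. Wei, G. Pu, J. Fan, Y. E. Xue, and Y. C. Li. To critic or not to critic. arXiv:2611.32013, 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

H. Zhou et al. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

# Appendix

## A Proof of Theorem 1

**Step 1: upper bound with one rollout.** We use the PAC-Bayes margin argument of Langford & Shawe-Taylor (2002). Roll out a uniform response on each of $N$ prompts, and define

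$$U(\theta)=\frac kN\sum_iR_i\,\mathbb 1\{y_i=\bar\pi_\theta(x_i)\}.$$

Each variable $X=kR_i\mathbb 1\{y_i=\bar\pi_\theta(x_i)\}$ lies in $[0,k]$, has mean $J(\bar\pi_\theta)$, and has second moment at most $k$. Hence $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2k}$ for $0<\lambda\le1/k$.

Put $B=\ln(kN)/\gamma^2$ and $\nu_\theta=\mathcal N(\theta,I/(2B))$. Then $\mathrm{KL}(\nu_\theta\|\nu_0)\le B$ on the unit ball. Let $\widehat\theta$ maximize $\mathbb E_{\nu_\theta}U$ on that ball, and output $\bar\pi_\theta$ with $\theta\sim\nu_{\widehat\theta}$. The Donsker–Varadhan inequality gives

$$\mathbb E\,\mathbb E_{\nu_{\widehat\theta}}\big[U(\theta)-J(\bar\pi_\theta)\big]\le\frac B{\lambda N}+\lambda k .$$

Under $\nu_{\theta^\star}$, a suboptimal response is chosen with probability at most $ke^{-B\gamma^2}=1/N$. Compare $\widehat\theta$ with $\theta^\star$ and take $\lambda=\sqrt{B/(kN)}$. The expected gap is at most $2\sqrt{kB/N}+1/N$. If this $\lambda$ exceeds $1/k$, the bound is trivial.

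**Step 2: upper bound with two deterministic rollouts.** Start from $\theta=0$. Roll out the greedy response $y$ and a uniform response $y'$, and add $z_+\psi$ to $\theta$, in the notation of Section 5.1.

Let $S$ be the sum of the values $z_+$. Assumption 1 gives $\langle\theta,\theta^\star\rangle\ge\gamma S$. Since $\langle\theta_t,\psi\rangle\le0$ in each round, we also have $\|\theta\|^2\le S$. Thus $S\le\gamma^{-2}$, as in Novikoff (1962). The conditional mean of $z_+$ is at least $\operatorname{Gap}(\bar\pi_{\theta_t})/k$. A random iterate therefore has expected gap at most $k/(\gamma^2\lfloor N/2\rfloor)$.

**Step 3: lower bounds.** We adapt the argument of Auer et al. (2002). Let $m=\lfloor1/(2\gamma^2)\rfloor$. A prompt has a uniform class $i\le m$ and features $e_{i,y}/\sqrt2$. Each class has an independent uniform special response $y_i$. For $0<\kappa\le1/2$, consider two reward models.

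- *Noisy:* rewards are Bernoulli, with mean $(1+\kappa)/2$ for $y_i$ and $(1-\kappa)/2$ otherwise.
- *Deterministic:* with probability $\kappa$ the prompt is decisive, and only $y_i$ receives reward one. Otherwise all responses receive the same reward, which is zero or one with equal probability.

Both models satisfy Assumption 1 with $\theta^\star=m^{-1/2}\sum_ie_{i,y_i}$.

At least half of the classes receive at most $2N/m$ rollouts in expectation. Fix such a class $i$, and stop the learner before it exceeds $n_0=16N/m$ rollouts there. This happens with probability at most $1/8$.

Let $P_y$ be the law of the stopped run given $y_i=y$. Let $P_0$ be its law when class $i$ has no special response. Let $n_y$ be the expected number of rollouts of $y$ in class $i$ under $P_0$, so that $\sum_yn_y\le n_0$. The learner selects $y_i$ with probability at most

$$\frac18+\frac1k+\frac1k\sum_y\mathrm{TV}(P_0,P_y).\tag{4}$$

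In the noisy model, and in the deterministic model with $G=1$, we have $\mathrm{KL}(P_0\|P_y)\le3\kappa^2n_y$. By the inequalities of Pinsker and Jensen, the last term of (4) is at most $1/8$ for $\kappa=\min\{1/2,\sqrt{k/(100n_0)}\}$.

In the deterministic model with arbitrary $G$, the two runs agree until $y$ is tried on a decisive prompt of class $i$. Under $P_0$, such a prompt looks like an all-zero prompt. Given the observed past, any prompt of class $i$ is therefore decisive with probability at most $2\kappa$. Hence $\mathrm{TV}(P_0,P_y)\le2\kappa n_y$, and the last term is at most $1/8$ for $\kappa=\min\{1/2,k/(16n_0)\}$.

In each case (4) is at most $3/4$. The expected gap is thus at least $\kappa/8$, which gives the three lower bounds. □

## B Proof of Theorem 2

Fix a prompt and name its responses $+$ and $-$ so that $D=p(x,+)-p(x,-)\ge0$. Put $\psi=\phi(x,+)-\phi(x,-)$ and $u=\langle\theta,\psi\rangle$. Suppose the group contains $n_\pm$ copies of the two responses. Their ratios are $1\pm\tanh(u/2)$, and their advantages are $Dn_-/G$ and $-Dn_+/G$. So (1) equals

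$$2w\min\{\tanh(u/2),\varepsilon\},\qquad w=Dn_+n_-/G^2\le1/4 .$$

Step $t$ adds $\varepsilon b_t\psi$ to the parameter, where

$$b_t=w\,\operatorname{sech}^2(u/2)\,\mathbb 1\{\tanh(u/2)<\varepsilon\}.$$

If $b_t>0$, then $u\le2.2\varepsilon$ and $\langle\theta^\star,\psi\rangle\ge\gamma$. For any partial sum $S$ of the $b_t$, the corresponding iterate satisfies

$$\langle\theta,\theta^\star\rangle\ge\varepsilon\gamma S,\qquad\|\theta\|^2\le(4.4+\tfrac14)\varepsilon^2S\le5\varepsilon^2S .$$

It follows that $S\le5/\gamma^2$ and $\|\theta\|\le5\varepsilon/\gamma\le1$.

When the greedy response is wrong, $-1\le u\le0$, so $b_t\ge3w/4$. Group $t$ is independent of $\theta_t$, and $\mathbb E[w\mid x]=D(1-1/G)/4\ge D/8$. Therefore $\mathbb Eb_t\ge\frac3{32}\mathbb E\operatorname{Gap}(\bar\pi_{\theta_t})$. Summing over $t$ proves the theorem. □

## C Proofs of Lemma 1 and Theorem 3

### C.1 Proof of Lemma 1

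The polynomial $T_G(1+2z)$ has only negative roots and a positive leading coefficient, so its coefficients are nonnegative. Also $T_G(3)\le(3+2\sqrt2)^G$. The other claims in parts 1 and 2 follow from $T_G(\cos u)=\cos Gu$, $T_G(\cosh u)=\cosh Gu$ and parity.

For $z=\sinh^2(w/G)$ we have

$$\frac{G^2z}{F_G(z)}=\Big(\frac{G\sinh(w/G)}{\cosh w}\Big)^2 .$$

For fixed $w$, this decreases in $G$ to $(w/\cosh w)^2$. At $G=2$, its maximum is $\max_{z\ge0}4z/(1+2z)^2=1/2$. This proves part 3.

The function for $G=2$ vanishes at infinity, so Dini's theorem gives uniform convergence. The limit is maximized at $w=1.199\ldots$, which corresponds to $z\le1$ whenever $G\ge2$. Together with $c_1=1/2$, this proves part 4. □

### C.2 The Update Lemma

**Lemma 2.** Run (2) with any statistic $\widehat W$ satisfying $\mathbb E\widehat W^2\le\Lambda^2$ in each round. Let $W$ be its conditional mean given the past and $(x,y,y')$. Suppose that $W\ge0$ when $z\ge0$, and $W\le0$ when $z\le0$. With $\eta=\gamma/(\Lambda\sqrt M)$, a uniformly random round satisfies

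$$\mathbb EW\le\frac{\Lambda}{\gamma\sqrt M}.$$

*Proof.* Put $u=-\langle\theta_t,\psi\rangle$, which is nonnegative because $y$ is greedy. Let $g_t=\widehat W\psi/(\gamma+u)$. The conditional mean of $\langle g_t,\theta^\star-\theta_t\rangle$ is

$$W\cdot\frac{\langle\theta^\star,\psi\rangle+u}{\gamma+u}.$$

If $z>0$, the fraction is at least one and $W\ge0$. If $z<0$, it is at most one and $W\le0$. If $z=0$, then $W=0$. In all cases the product is at least $W$. Expanding $\|\theta_{t+1}-\theta^\star\|^2$ and summing gives

$$\sum_t\mathbb EW_t\le\frac1{2\eta}+\frac{\eta M\Lambda^2}{2\gamma^2}=\frac{\Lambda\sqrt M}\gamma .\qquad\square$$

### C.3 Proof of Theorem 3

The statistic (3) has conditional mean $F_G(z)-1$ and absolute value at most $6^G$. Lemmas 1 and 2 give

$$\mathbb EF_G(z)\le1+\frac{6^G}{\gamma\sqrt M}.\tag{5}$$

For part 1, the loss on the current prompt is $z_+$, and $z_+\le c_GF_G(z)$ on $[-1,1]$. Now apply (5).

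For part 2, let $X=\exp(1.76\,G\sqrt{z_+})$. On $[0,1]$ we have $\operatorname{arsinh}\sqrt z\ge0.88\sqrt z$, so Lemma 1 gives $X\le1+4F_G(z)$. By (5), $\mathbb EX\le9$.

Write $\mathbb E^\dagger$ for the expectation with the current challenger drawn from $\pi^\dagger$. Then $\mathbb E^\dagger X\le9C$. The function $\ln^2(e+X)$ is concave for $X\ge0$, so

$$J(\pi^\dagger)-\mathbb EJ(\widehat\pi)\le\mathbb E^\dagger z_+\le\frac{\ln^2(e+9C)}{(1.76\,G)^2}\le\frac{\ln^2(12C)}{3G^2}.\qquad\square$$

## D Lemmas and Proofs: Moment Matching and Hidden Labels

### D.1 Moment Matching

**Lemma 3.** Let $0<h\le1$ and $\beta=1/F_G(h)$. There are probability laws $\lambda_0,\lambda_1$ on $[0,1]$ such that $\beta\delta_{-h}+(1-\beta)\lambda_1$ and $\lambda_0$ have the same moments up to order $G$.

*Proof.* Let $D_j=(1-\cos(j\pi/G))/2$ for $0\le j\le G$. For every polynomial $f$ of degree at most $G$, Lagrange interpolation gives

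$$f(-h)=\sum_jL_jf(D_j),\qquad L_j=\prod_{i\ne j}\frac{h+D_i}{D_i-D_j}.$$

The sign of $L_j$ is $(-1)^j$. Hence the positive measures

$$\delta_{-h}+\sum_{j\text{ odd}}|L_j|\delta_{D_j}\qquad\text{and}\qquad\sum_{j\text{ even}}L_j\delta_{D_j}$$

have the same moments of orders $0,\dots,G$. The polynomial $f(D)=F_G(-D)$ equals one at even nodes and zero at odd nodes. Their common mass is therefore $F_G(h)$. Divide both measures by this mass. □

### D.2 Hidden Labels

**Lemma 4.** Fix $\beta\in(0,1)$ and $\delta\in(0,1/10)$. For large $n$, there is a sampler that turns LWE samples into independent pairs $(\psi,\ell)\in\mathbb R^d\times\{+,-\}$ with $\|\psi\|\le1$. It has the following properties.

*Null case.* The label $\ell$ is independent of $\psi$, and $\mathbb P(\ell=-)\le\beta$.

*Planted case.* Suppose $s$ has at least two nonzero entries, and condition each LWE error on $|e|\le n^{-2}/2$. Then there is a unit vector $\theta^\star$ such that:

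1. $|\langle\theta^\star,\psi\rangle|\ge\gamma$ almost surely.
2. $\mathbb P(\ell=-\mid\psi)=1$ when $\langle\theta^\star,\psi\rangle<0$.
3. $\mathbb P(\ell=-\mid\psi)\le\beta$ when $\langle\theta^\star,\psi\rangle>0$.
4. $\mathbb P(\langle\theta^\star,\psi\rangle<0)\ge(1-3\delta)\beta$.

The numbers $d$ and $\gamma$ do not depend on $s$. The quantities $d$, $1/\gamma$ and the expected time per pair are all $2^{O(\sqrt n\log n)}$.

*Proof.* **Step 1: parameters.** Let $[v]$ denote the distance from $v$ to the nearest integer. Set

$$K=\lceil\sqrt n/\delta^2\rceil,\quad\tau=\frac1{20K},\quad\Delta=\frac\delta{20}=\delta\tau K,\quad\xi=n^{-3/2},\quad\alpha=n^{-2}.$$

Define $g(v)=[v]-\tau|v|$. This function is linear between consecutive points of $\frac12\mathbb Z$, and its slopes have absolute value in $[1/2,3/2]$.

Let $\mathcal T=[1-\tau,1+\tau]$. Let $\mathcal T^-$ consist of those $t$ with $|t-1|\le(1-\delta)\tau$ for which

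$$\big|g\big((j+\Delta)/t\big)\big|>10\xi\quad\text{for all integers }|j|\le K+1.\tag{6}$$

Fix $j$. As $t$ ranges over $\mathcal T$, the point $(j+\Delta)/t$ covers an interval of length below $1/2$ at speed at least $\Delta/2$. Condition (6) for this $j$ therefore removes a set of measure at most $160\xi/\Delta$. The total removed is $O(K\xi)=o(\tau)$. So $\mathcal T^-$ occupies a fraction $1-\delta-o(1)$ of $\mathcal T$.

**Step 2: the sampler.** Add a uniform vector in $[0,1/q)^n$ to $a$, and represent the result in $[-1/2,1/2)^n$. Now $a$ is uniform on that cube. In the planted case, $[b-\langle a,s\rangle]\le n/q+n^{-2}/2\le\alpha$.

Repeat the following trial, with a fresh sample each time, until one is accepted.

- Draw $\ell=-$ with probability $\beta$, and $\ell=+$ otherwise.
- Draw $t\in\mathcal T$ with density proportional to $t^{-n}$, and put $w=a/t$. Reject unless $\|w\|_\infty\le1/(2+2\tau)$.
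- If $\ell=+$, accept when $[b]\le\xi+\alpha$.
- If $\ell=-$, accept when $[b-\Delta]\le\xi-\alpha$ and $t\in\mathcal T^-$.

The test on $w$ is passed with probability at least $((1-\tau)/(1+\tau))^n=e^{-O(\sqrt n)}$. From now on we condition on passing it. The Jacobian $t^n$ cancels the density $t^{-n}$. Thus $t$ is uniform on $\mathcal T$, the vector $w$ is uniform on its cube, and $\ell,t,w$ are independent. The feature $\psi$ will be a function of $w$.

In the null case, $w$ is independent of $(\ell,t,b)$, and these variables determine acceptance. A negative label is accepted less often than a positive one. This proves the null claim, and the acceptance probability is $\Omega(\xi)$.

**Step 3: comparing the labels.** Consider the planted case and put $v=\langle s,w\rangle$. Then $[b-tv]\le\alpha$. Let $P_\pm(w)$ be the acceptance probabilities given $w$ and the label. They satisfy

$$P_+(w)\ge\mathbb P_t([tv]\le\xi),\qquad P_-(w)\le\mathbb P_t\big(t\in\mathcal T^-,\ [tv-\Delta]\le\xi\big).\tag{7}$$

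We need four facts.

(a) *An accepted positive sample has $g(v)\le2\xi$.* Indeed, $[v]\le[tv]+\tau|v|\le2\xi+\tau|v|$.

(b) *An accepted negative sample with $|v|\le K+1/2$ has $|g(v)|\ge7\xi$.* Such a $v$ lies within $2\xi$ of $(j+\Delta)/t$ for some $|j|\le K+1$. Apply (6).

(c) *If $|v|\ge K$, then $P_-(w)\le P_+(w)$.* Here $|\Delta/v|\le\delta\tau$. So the translation $t\mapsto t-\Delta/v$ maps the second event in (7) into the first.

(d) *If $|v|<K$ and $g(v)\le-\xi$, then $P_-(w)\le P_+(w)$.* The variable $tv$ is uniform on an interval of length $2\tau|v|<1$ that contains the $\xi$-neighbourhood of an integer. The first probability in (7) is thus at least $\xi/(\tau|v|)$, and the second is at most this number.

Define

$$I=\{v:\ |v|\le K+\tfrac12,\ g(v)>4\xi\}.$$

By (a), every accepted sample with $v\in I$ is negative. If $v\notin I$, then (c) or (d) applies, or else $P_-(w)=0$ by (b). In each case $P_-(w)\le P_+(w)$. So outside $I$, the conditional probability of a negative label is at most $\beta$.

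**Step 4: the mass of $I$.** Choose two coordinates where $s_i=1$, and condition on $t$ and on all other coordinates of $w$. Each of the two variables $tw_i$ is uniform on an interval with length in $[1-2\tau,1]$. Their sum modulo one has density between $1-4\tau$ and $1+4\tau$, and so does $tv \bmod 1$. The acceptance probability is therefore $\Omega(\xi)$ and at most $2\xi(1+o(1))$.

Let $v'$ be the contribution of the other coordinates to $v$. It has mean zero and variance at most $n/12$. By Chebyshev's inequality, $|v'|\le\delta K/4$ with probability at least $1-\delta$. On that event $|v|\le\delta K/3$, so $\tau|v|\le\Delta/3$.

Suppose also that $\ell=-$, $t\in\mathcal T^-$ and $[tv-\Delta]\le\xi-2\alpha$. Then the trial is accepted and $g(v)\ge\Delta/3-\xi>4\xi$, so $v\in I$. These events hold together with probability at least

$$\beta\,(1-\delta)\,(1-\delta-o(1))\cdot2\xi(1-o(1)).$$

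Hence an accepted sample has $v\in I$ with probability at least $(1-3\delta)\beta$.

**Step 5: features and margin.** The set $I$ is a union of $O(K)$ intervals and does not depend on $s$. List their endpoints as $v_1,\dots,v_m$. Each endpoint either has $g(v_i)=4\xi$ or equals $\pm(K+1/2)$.

An accepted sample with $|v|\le K+1$ has $[v]\le\Delta+2\xi+\tau(K+1)<1/4$. So every accepted $v$ is at distance at least $1/4$ from $\pm(K+1/2)$. Together with (a) and (b), this shows that it is at distance at least $\xi$ from every endpoint.

The product $\prod_i(v-v_i)$ is therefore at most $-\xi^m$ on accepted samples in $I$, and at least $\xi^m$ on the others. Put

$$\psi=\frac{(1,w)^{\otimes m}}{(n+1)^{m/2}},\qquad\theta^\star=\bigotimes_{i=1}^m\frac{(-v_i,s)}{\|(-v_i,s)\|}.$$

Then $\langle\theta^\star,\psi\rangle$ has the sign of this product. We may take

$$d=(n+1)^m,\qquad\gamma=\xi^m\big((n+1)((K+1)^2+n)\big)^{-m/2}.$$

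Since $m=O(\sqrt n)$, both have the stated size. □

The conditioning on LWE errors costs total variation $e^{-\Omega(n^2)}$ per sample. The secret has two nonzero entries with probability $1-o(1)$. Capping the number of trials per pair at $2^{O(\sqrt n\log n)}$ fails with negligible probability. None of these affects the constant advantages obtained below, so we omit them.

## E Proof of Theorem 4

The upper bounds follow from Theorems 2 and 3 and from uniform guessing. We prove the lower bounds.

**Step 1: two descriptions of the data.** Fix $h\in(0,1]$. Take $\beta,\lambda_0,\lambda_1$ from Lemma 3 and pairs $(\psi,\ell)$ from Lemma 4. Define a *simulated* variable $\widetilde D$ by setting $\widetilde D=-h$ if $\ell=-$ and drawing $\widetilde D\sim\lambda_1$ otherwise. It can be sampled without knowing $s$.

In the planted case, also define a *true* variable $D$. If $\langle\theta^\star,\psi\rangle<0$, set $D=-h$. Otherwise put $\omega=\mathbb P(\ell=-\mid\psi)/\beta\in[0,1]$ and draw

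$$D\sim\omega\lambda_0+(1-\omega)\lambda_1.$$

On this second region, the conditional law of $\widetilde D$ is

$$\omega\big(\beta\delta_{-h}+(1-\beta)\lambda_1\big)+(1-\omega)\lambda_1.$$

In the null case, the law of $\widetilde D$ has the same form with a constant $\omega$. Lemmas 3 and 4 now give two statements.

**(P)** In the planted case, $D$ and $\widetilde D$ have the same moments up to order $G$ given $\psi$. Whenever $D\ne0$, we have $\operatorname{sign}(D)\langle\theta^\star,\psi\rangle\ge\gamma$. Also $\mathbb ED_-\ge(1-3\delta)\beta h$.

**(N)** In the null case, $\widetilde D$ is independent of $\psi$ and $\mathbb E\widetilde D\ge0$.

**Step 2: the instance.** Give the responses $y=\pm1$ features $y\psi/2$ and Bernoulli rewards with means $(1+yD)/2$. By (P), Assumption 1 holds.

For each prompt, let $Z_1,\dots,Z_G\in\{\pm1\}$ be independent with mean $D$, given $D$. The $i$th rollout can be answered by $(1+yZ_i)/2$, whichever response $y$ is requested. So any adaptive learner is a randomized function of the vectors $(\psi,Z_1,\dots,Z_G)$. Their conditional law is

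$$\mathbb P(Z=\zeta\mid\psi)=2^{-G}\sum_{S\subseteq\{1,\dots,G\}}\mathbb E[D^{|S|}\mid\psi]\prod_{i\in S}\zeta_i .\tag{8}$$

By (P), replacing $D$ with $\widetilde D$ leaves this law unchanged. The instance can therefore be simulated exactly from LWE samples.

**Step 3: the distinguisher.** Choose $h$ to attain $c_G$, so that $\beta h=c_G$. Suppose an efficient learner has expected gap at most $c_G-\sigma$ on all instances, for some $\sigma>0$. Take $\delta=\sigma/20$.

Run the learner on the simulation within its time bound, and call its output $\pi$. On a fresh simulated pair, compute

$$X=-\widetilde D\,\mathbb 1\{\pi(\psi)=-1\}\in[-1,1].$$

In the null case, (N) gives $\mathbb EX\le0$. In the planted case, equality of first moments gives

$$\mathbb EX=\mathbb ED_--\mathbb E\operatorname{Gap}(\pi)\ge\sigma-3\delta c_G\ge\sigma/2 .$$

Report "planted" with probability $(1+X)/2$. This test has advantage at least $\sigma/4-o(1)$ and runs in time $2^{O(\sqrt n\log n)}$. It contradicts Assumption 2.

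**Step 4: deterministic rewards.** For $G=1$ we have $h=1$, $\beta=1/2$, $\lambda_0=\delta_0$ and $\lambda_1=\delta_1$. Rewards are already deterministic when $D=\pm1$. When $D=0$, toss one fair coin for the prompt and give its value to both responses. A single rollout has the same law as before, and all gaps are unchanged. Hence $\operatorname{Floor}_{\rm det}(1)\ge1/2$. □

## F Proof of Theorem 5

### F.1 Upper Bound

Assume $G$ is large. Let $L$ be the least odd integer that is at least $\ln G$, and put $\rho=\sqrt{80L/G}$. Let $\bar Z$ be the average of the first $\lceil G/2\rceil$ variables $Z_i$ of Section 5.1. From the others, form $L$ disjoint blocks of size at least $G/(4L)$, with averages $Y_1,\dots,Y_L$. With $f_j$ now denoting the coefficients of $F_L$, use

$$\widehat W=\mathbb 1\{\bar Z>\rho/2\}\,Y_1+\mathbb 1\{|\bar Z|\le\rho/2\}\,\frac\rho{2L^2}\sum_{j=1}^Lf_j\prod_{i\le j}\frac{Y_i}\rho .$$

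If $q_+$ and $q_0$ are the conditional probabilities of the two events, then

$$W=q_+z+q_0\,\frac\rho{2L^2}\big(F_L(z/\rho)-1\big).$$

Since $L$ is odd, Lemma 1 shows that $W$ has the signs required by Lemma 2.

Put $u=|z|/\rho$. Hoeffding's inequality gives three bounds:

- If $z\ge0$, then $1-q_+-q_0\le e^{-5L}$.
- If $z\le0$, then $q_+\le e^{-5L}$.
- If $u\ge1$, then $q_0\le e^{-5Lu^2}$.

For $-\rho\le z<0$ we have $|F_L(z/\rho)-1|\le1$. For $z<-\rho$ we have $q_0|F_L(z/\rho)-1|\le e^{-5Lu^2}(6u)^L\le1$. For $z\ge0$ we use part 3 of Lemma 1. In all three cases,

$$W\ge z_+-e^{-5L}-\frac\rho{2L^2}.$$

Next, $\mathbb E(Y_i/\rho)^2\le1+u^2$ and $q_0(1+u^2)^L\le2^L$. Minkowski's inequality gives $\mathbb E\widehat W^2\le1+72^L$, so we may take $\Lambda=G^{O(1)}$. With $M=\lceil(\Lambda G/\gamma)^2\rceil$, Lemma 2 bounds the expected gap by

$$\frac\rho{2L^2}+e^{-5L}+\frac1G=O\big(G^{-1/2}\ln^{-3/2}G\big).$$

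### F.2 Lower Bound

Take $G=\lceil2^{\sqrt n\log n}\rceil$ and $\delta=1/20$. On the instances of Lemma 4, the learner runs in time at most $G^C$ for some constant $C$. Put

$$L=\lceil(C+2)\log_2G\rceil,\qquad\rho=\tfrac14\sqrt{L/G}.$$

Perform Step 1 of Appendix E with degree $L$, choosing $h$ to attain $c_L$. Then multiply $D$ and $\widetilde D$ by $\rho$. By Appendix C.1, $\beta\to1/\cosh^2(1.199\ldots)$. The estimates in Lemma 4 are uniform for $\beta$ near this value.

The conditional moments agree up to order $L$, and those of order $j>L$ differ by at most $2\rho^j$. Apply Cauchy–Schwarz and Parseval's identity to (8). The total variation distance between a true and a simulated group is at most

$$\Big(\sum_{j>L}\binom Gj\rho^{2j}\Big)^{1/2}\le\Big(\sum_{j>L}(e/16)^j\Big)^{1/2}\le2^{-L}.$$

Over the whole run, the distance is at most $G^{-2}$.

Suppose the learner's worst-case expected gap is at most $\rho c_L/2$ for all large $n$. In the planted case, the statistic $X$ of Appendix E then satisfies

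$$\mathbb EX\ge0.35\,\rho c_L-2G^{-2}\ge1/G .$$

In the null case, $\mathbb EX\le0$. Averaging $100G^2$ independent repetitions gives constant advantage in time $2^{O(\sqrt n\log n)}$, a contradiction. Finally, $\rho c_L\ge0.1\,G^{-1/2}L^{-3/2}$ by Lemma 1. □

## G Proof of Theorem 6

**Upper bound.** In round $t$, draw a prompt and a state from $\mu_x$. Start all $G$ rollouts there. Choose their first actions as in Section 5.1, and follow $\bar\pi_{\theta_t}$ afterwards. The proof of Lemma 2 allows the reward means to change between rounds, so (5) still holds. By the performance difference lemma (Kakade & Langford, 2002) and the condition on $\mu_x$,

$$\mathbb E\operatorname{Gap}(\widehat\pi)\le H\,\mathbb Ez_+\le Hc_G\Big(1+\frac{6^G}{\gamma\sqrt M}\Big).$$

Now use $c_G\le1/(2G^2)$.

**Lower bound.** Let $h=\frac12\min\{G^{-2},H^{-1}\}$ and $\delta=1/20$. Lemma 1 gives $\beta\ge1/\cosh^2(1/\sqrt2)>0.62$. So (P) gives $\mathbb ED_-\ge h/2$.

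A prompt consists of $H$ independent copies $(\psi_j,D_j)$ from Step 1 of Appendix E. At step $j$, the actions $\pm$ have features $\pm\psi_j/2$. Action $+$ survives with probability $1-h$, and action $-$ survives with probability $(1-h)(1-D_j)$. Failure ends the episode with reward zero. Surviving all steps gives reward one.

For every policy, the value of an action is its survival probability times a common nonnegative factor. Hence order consistency holds. The uniform restart distribution on the $H$ steps satisfies the second condition.

Each rollout visits a step at most once, and survival probabilities are affine in $D_j$. As in (8), the law of $G$ rollouts depends only on the first $G$ conditional moments of each $D_j$. The simulation with $\widetilde D_j$ is therefore exact.

In the null case, (N) shows that every policy has return at most $(1-h)^H$. In the planted case, the optimal return is

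$$(1-h)^H(1+\mathbb ED_-)^H\ge(1-h)^H+\frac{Hh}4,$$

because $(1-h)^H\ge1/2$. Suppose an efficient learner has worst-case expected gap below $Hh/4=\frac18\min\{1,H/G^2\}$. One fresh simulated episode of its policy then distinguishes the two cases with constant advantage. This contradicts Assumption 2. □
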